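# SPARSE RADIAL BASIS INTERPOLATION IN THE PLANE IS HARD TO APPROXIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the Euclidean distance matrix $A$ of $n$ points in the plane, a vector $b$, and $\epsilon>0$, we seek a vector $x$ with $\|Ax-b\|_2\le\epsilon$ and as few nonzero entries as possible. This is radial basis interpolation with the centers chosen among the data points. We show that, for an absolute constant $c>0$, no polynomial-time algorithm attains error $n^c\epsilon$ with a number of nonzeros within any fixed power of $\log n$ of the optimum at error $\epsilon$, unless P = NP. The factor becomes $2^{(\log n)^{1-\gamma}}$, for every $\gamma>0$, unless NP has quasi-polynomial algorithms. The hard instances have unevenly spread points with polynomially bounded integer coordinates. The proof embeds arbitrary linear systems with coefficients $0,\pm1$ and binary right-hand side into planar distance matrices, to inverse-polynomial accuracy. The same bounds hold for the multiquadric and, with rational coordinates, for the exponential kernel.

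**Key words.** sparse solutions, radial basis functions, distance matrices, hardness of approximation

**1. Introduction.** Natarajan (1995) proved that computing the sparsest approximate solution of a real linear system is NP-hard. Let $\mathrm{Opt}(\epsilon)$ be the least number of nonzeros at error $\epsilon$. He also bounded the number of columns chosen by the greedy heuristic by about $18\,\mathrm{Opt}(\epsilon/2)\|\mathbf A^+\|_2^2\ln(\|b\|_2/\epsilon)$, where $\mathbf A$ is the matrix with its columns normalized. General matrices have since been studied closely. Under quasi-polynomial complexity assumptions, Amaldi and Kann (1998) exclude the approximation factor $2^{(\log n)^{1-\gamma}}$ for exact solutions, and Foster, Karloff, and Thaler (2015) exclude it for least squares with a relaxed error. Lin, Mirrokni, and Woodruff (2026) give a conditional lower bound in terms of the restricted condition number.

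Natarajan's motivation, however, was one particular matrix. Given samples $b_i$ at points $z_i$, he wanted an interpolant $\sum_j x_j|z-z_j|$ with few terms, since it is cheap to evaluate and is favored by Occam's razor. The matrix is then $A_{ij}=|z_i-z_j|$, which is nonsingular; see Micchelli (1986). Carlson and Natarajan (1994) applied the heuristic to the closely related multiquadric of Hardy (1971).

The hardness results above say nothing about this matrix, and there are reasons to expect it to be easier. In the plane it has only $2n$ parameters, and its blocks between distant groups of points have low numerical rank, as in the multipole method of Greengard and Rokhlin (1987). On a line, approximation is indeed easy. There a sum of $k$ terms is affine on each of $k+1$ runs of consecutive points. Dynamic programming finds the fewest runs that fit the data (Bellman (1961)), and centers at the ends of the runs give at most $2\,\mathrm{Opt}(\epsilon)+2$ terms. In higher dimensions, convergence rates are known for classes of functions; see DeVore and Ron (2010) and Wenzel, Santin, and Haasdonk (2023). We know of no earlier hardness result for planar distance matrices, even for the exact optimum.

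We show that the situation changes already in dimension two. Any linear system with coefficients $0,\pm1$ and binary right-hand side can be simulated by points in the plane, to inverse-polynomial accuracy and with its sparsity preserved up to scale. The inapproximability factors quoted above therefore hold for the interpolation problem itself. In particular, unless P = NP, no polynomial-time algorithm can replace $\|\mathbf A^+\|_2^2$ by a power of $\log n$, even on the matrices for which the greedy bound was intended.

There are two obstacles. First, every column of $A$ acts on the whole plane. We localize the action by using rings of $O(\log n)$ points with alternating signs. Second, every point added to impose an equation also supplies a column with which to evade it. We place many points on short segments and show, by analytic continuation, that a sparse solution can make no effective use of the extra columns.

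The results have limits. The centers must be data points, our point sets are far from uniform, and the polynomial bounds have very large exponents. We obtain a factor $n^{\Omega(1)}$ only under a conjecture, and the proof does not cover thin plate splines.

**2. Hardness.** We identify the plane with $\mathbb C$ and consider the following problem.

*Problem.* Given distinct points $z_1,\dots,z_n$, a vector $b$, and $\epsilon>0$, let $A_{ij}=|z_i-z_j|$. Find a vector $x$ with $\|Ax-b\|_2\le\epsilon$ that has the least number $\mathrm{Opt}(\epsilon)$ of nonzero entries.

Let $c>0$ be the absolute constant of Theorem 2 below. An algorithm *has ratio* $\rho(n)$ if it always returns $x$ with $\|Ax-b\|_2\le n^c\epsilon$ and at most $\rho(n)\,\mathrm{Opt}(\epsilon)$ nonzeros. We use only the number of nonzeros returned, so the representation of irrational numbers is immaterial.

THEOREM 1. *Even for $b\in\{0,1\}^n$ and integer coordinates bounded by a polynomial in $n$, no polynomial-time algorithm has ratio*

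(i) *$(\log n)^C$, for any constant $C$, unless P = NP;*

(ii) *$2^{(\log n)^{1-\gamma}}$, for any $\gamma>0$, unless NP has quasi-polynomial algorithms;*

(iii) *$n^{c'}$, for a certain $c'>0$, if the Projection Games Conjecture holds and P ≠ NP.*

*The same holds for $A_{ij}=(1+|z_i-z_j|^2)^{1/2}$. With rational coordinates, it also holds for $A_{ij}=\varphi(|z_i-z_j|)$ whenever $\varphi(t)=\varphi(0)+\varphi'(0)t+O(t^2)$ as $t\downarrow0$ and $\varphi'(0)\ne0$, for instance for $\varphi(t)=e^{-t}$.*

The proof rests on the following embedding, which is established in §3 for all these kernels.

THEOREM 2. *There is an absolute constant $c>0$ with the following property. Let $B$ be an $r\times s$ matrix with entries $0,\pm1$ and no zero row, and let $\beta\in\{0,1\}^r$. In polynomial time one can compute a positive integer $W$ and an instance of the kind in Theorem 1, with $n\ge r+s$, such that:*

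(a) *If $By=\beta$ has a solution with $k$ nonzeros and $\|y\|_\infty\le1$, then $\mathrm{Opt}(\epsilon)\le(k+1)W$.*

(b) *If $\|Ax-b\|_2\le n^c\epsilon$ and $x$ has $J\le sW$ nonzeros, then some $y$ with at most $J/W$ nonzeros satisfies $\|By-\beta\|_\infty\le(r+s)^{-3}$.*

*Proof of Theorem 1.* We reduce from label cover, in the manner of Arora, Babai, Stern, and Sweedyk (1997).

*Label Cover.*

*Instance.* A bipartite multigraph with $k$ edges, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$.

*Question.* What is the *value* of the instance, that is, the largest fraction of edges on which a labeling $\ell$ of the vertices satisfies $\pi_e(\ell(u))=\ell(v)$?

Take an unknown $y_{e,a}$ for each edge $e$ and label $a$, and write $m_e(a')=\sum_{\pi_e(a)=a'}y_{e,a}$. Impose $\sum_a y_{e,a}=1$ for each edge. Impose $y_{e,a}=y_{e',a}$ when $e,e'$ share their left vertex, and $m_e(a')=m_{e'}(a')$ when they share their right vertex. Discard empty equations. If the value is 1, there is a binary solution with $k$ nonzeros, and Theorem 2 gives $\mathrm{Opt}(\epsilon)\le2kW$.

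Conversely, let $y$ have at most $Gk$ nonzeros and violate each equation by at most $\kappa=(r+s)^{-3}$. Call an edge *short* if at most $2G$ of its unknowns are nonzero. At least half the edges are short. At each vertex that meets a short edge, fix one such edge $e'$. Label the vertex uniformly from the support of $y_{e',\cdot}$ if it is on the left, and from the support of $m_{e'}$ if it is on the right.

Every short edge $e=(u,v)$ has a label $a$ such that both $y_{e,a}$ and $m_e(\pi_e(a))$ are at least $(1-\kappa)/|\Sigma|^2>\kappa$. Thus $a$ is among the choices at $u$, and $\pi_e(a)$ is among the choices at $v$. The value is therefore at least $1/(8G^2)$.

Suppose the value is at most $p$, and put $G=(9p)^{-1/2}$. Every value is at least $1/|\Sigma|$, so $Gk\le s$. By Theorem 2(b), every $x$ with error at most $n^c\epsilon$ has more than $GkW$ nonzeros. An algorithm with ratio $G/2$ thus distinguishes value 1 from value at most $p$.

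Let $S$ be the size of the label cover instance, alphabet included, so that $\log n=\Theta(\log S)$. The distinction is NP-hard for $p=(\log S)^{-C}$ and every $C$ (Dinur and Steurer (2014)), which gives (i). By the PCP theorem (Arora et al. (1998)) and parallel repetition (Raz (1998)), satisfiability of a formula of length $l$ reduces to it in time $l^{O(t)}$ with $p=2^{-\Omega(t)}$. Taking $t$ to be a large power of $\log l$ gives (ii). The Projection Games Conjecture (Moshkovitz (2015)) implies NP-hardness for $p=S^{-\Omega(1)}$, which gives (iii). ∎

**3. The reduction.** A *grid system* is a finite set of sites in $\mathbb Z^2$. Each site $v$ with even coordinate sum carries an unknown $a_v$. Each site $e$ with odd coordinate sum carries an equation

$$\sum_{v\sim e}a_v=\beta_e,\qquad \beta_e\in\{0,1\}.\tag{1}$$

The sum is over the sites of the system at distance 1 from $e$, and there must be at least one.

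The algorithm below first converts $By=\beta$ to a grid system. It replaces each unknown by a ring of *sources*, which are meant to carry alternating coefficients, and each equation by a tiny *circle* of points. Segments called *spokes* force the alternation. Segments called *watchers* prevent the use of the columns on the circles. Spokes and watchers are together called *bars*. The absolute constant $C_0$ is fixed in Lemma 6.

**Algorithm Embed**

input: matrix $B$, vector $\beta$.

*Layout Phase:*

- Compute the grid system and the integers $W_0,N$ of Lemma 1.

*Placement Phase:*

- $L\leftarrow8\lceil C_0\ln N\rceil$; $m\leftarrow L/2$; $\sigma\leftarrow L/100$; $K\leftarrow13^L$; $\tau\leftarrow13^{-m}$.
- For each even site $v$, with the origin moved to $10Lv$, and for $0\le j<L$:
  - place source $j$, a single point, at $Le^{2\pi ij/L}$;
  - place spoke $j$ on the ray at angle $(2j+1)\pi/L$, between the radii $L\pm1$ if $j\equiv0,1\pmod 4$, and between the radii $L\pm2$ otherwise.
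- For each even site, with the same origin, place one watcher from $(2+i)\sigma$ to $(3+i)\sigma$ and another from $(1+2i)\sigma$ to $(1+3i)\sigma$.
- For each odd site $e$, place a circle of radius $\tau$ about $10Le$.
- Put $K$ equally spaced points on each circle and on each bar, ends included.
- Set $b=\beta_e$ on the circle of $e$, and $b=0$ at all points of the sources and bars.
- $\epsilon\leftarrow N^6\,10^m$; $W\leftarrow LW_0$.

*Rounding Phase:*

- Multiply all coordinates by a large fixed power of $n$ and round them to integers.

We prove Theorem 2 through seven lemmas. Lemma 1 treats the layout, and Lemmas 2 and 3 give part (a). Lemmas 4 to 6 give part (b), and Lemma 7 justifies the rounding. Until the last step, $A$ is the distance matrix before rounding.

LEMMA 1. *One can compute in polynomial time a grid system and an integer $W_0$ such that the following hold for every sufficiently large fixed power $N$ of $r+s$. There are at most $N$ sites, their coordinates are at most $N$ in modulus, and $sW_0\le N$. Moreover:*

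(a) *A solution of $By=\beta$ with $k$ nonzeros and $\|y\|_\infty\le1$ yields a solution of* (1) *with at most $(k+1)W_0$ nonzeros and $\|a\|_\infty\le N$.*

(b) *A vector $a$ with $J$ nonzeros that violates each equation* (1) *by at most $1/N$ yields a vector $y$ with at most $J/W_0$ nonzeros and $\|By-\beta\|_\infty\le(r+s)^{-3}$.*

*Proof.* Replace each unknown by a chain of equal copies, one for each occurrence and one extra *terminal* copy at the end. Replace each equation by a chain of partial sums. The incidence graph of unknowns and equations now has degree at most 3, the terminals have degree 1, and all coefficients are $\pm1$.

Draw this graph with polynomially many crossings, and insert further copies along its edges. Where edges carrying $X$ and $Y$ cross, use the equations
$$Z=X+Y,\qquad X'=Z-Y,\qquad Y'=Z-X.$$
This is the real analogue of the exclusive-or crossover; see McColl (1981). It is planar: put $X$ to the west, $Y$ to the south, $Z$ in the middle, and the three equations to the southwest, east, and north. We now have a planar graph of degree at most 3. It can be drawn in polynomial time in $\mathbb Z^2$, with its edges as disjoint lattice paths (Valiant (1981)).

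Let $T$ count the lattice points and unit segments of the drawing, and magnify it by $200T$. Shift the part within distance 3 of each equation vertex one step to the right, reconnecting its vertical arms by a unit jog. Unknowns now lie on even sites and equations on odd sites.

Regard every lattice point of the drawing as a site, with right-hand side 0 at the new odd sites. Each new equation reverses the sign of the value passed along its path. A detour around one lattice point lengthens a path by 2 and reverses the sign once more. We can therefore give every edge its required coefficient without creating unwanted adjacencies.

So far there are at most $W_0=400T^2$ sites. Next to each terminal is an empty square of side $50T$. Extend the path from the terminal by a *tail* with exactly $W_0$ unknowns, winding through this square in rows two apart.

For (a), all values are at most $2s$ in modulus, and only $k$ tails are nonzero. For (b), let $y_j$ be the value of its terminal if every unknown of its tail is nonzero, and let $y_j=0$ otherwise. In the latter case the terminal has modulus at most $W_0/N$. Errors accumulate additively along paths, partial sums, and crossings; note that $X'-X$ depends only on the violations within its own crossing. Hence $\|By-\beta\|_\infty\le(r+s)^{O(1)}/N$. ∎

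We take $C_0$ and then $N$ large enough that $1000\le L\le N$. We write $X\lesssim Y$ for $X\le N^CY$, where $C$ is an absolute constant **independent of $C_0$**. The individual sources, bars, and circles are called *components*. There are at most $3N^2$ of them. Their convex hulls are at distance at least 1 from one another, and the whole configuration has diameter $\lesssim1$.

We need one identity. Let the vertices $z_j$ of a regular $P$-gon of radius $\rho$ carry coefficients $\nu_j$, and put $g_j=\sum_l\nu_l|z_j-z_l|$. Since the chords have lengths $2\rho\sin(j\pi/P)$ for $0\le j\le P$,

$$\nu_j=\frac{g_{j-1}-2\cos(\pi/P)\,g_j+g_{j+1}}{4\rho\sin(\pi/P)}.\tag{2}$$

The *field* of a set of coefficients $\nu_w$ is the function $\sum_w\nu_w|z-w|$. The intended field of a ring is

$$\Phi(z)=\sum_{j=0}^{L-1}(-1)^j\,|z-Le^{2\pi ij/L}|,\qquad\text{and we put } q=\Phi(10L).$$

LEMMA 2. *The function $\Phi$ vanishes on the spokes of its ring, and $\Phi(iz)=\Phi(z)$. At the sources, $3\le|\Phi|\le4$. Further,*

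$$10^{-m}\le|q|\le40L^2\,10^{-m},\tag{3}$$

$$|\Phi(z)|\le52L^2\tau\quad\text{if } |z|\ge13L \text{ or } |z|\le L/13.\tag{4}$$

*Proof.* Reflection in the line of a spoke exchanges even and odd sources. A quarter turn preserves their parity, because 8 divides $L$. By (2), $|\Phi|=2L\tan(\pi/2L)$ at the sources.

Write $(1-t)^{1/2}=\sum_j\gamma_jt^j$. Then $\gamma_0=1$, and the other $\gamma_j$ are negative, decrease in modulus, and sum to $-1$. Also $|\gamma_m|=\binom{2m}{m}4^{-m}/(2m-1)\ge L^{-2}$. Let $R=\max(|z|,L)$ and $t=\min(|z|,L)/R$, and suppose $t<1$. Expanding $|1-te^{i\theta}|=(1-te^{i\theta})^{1/2}(1-te^{-i\theta})^{1/2}$ and summing over the sources gives

$$\Phi(z)=LR\sum_{j-l\,\equiv\,m\ (\mathrm{mod}\ L)}\gamma_j\gamma_l\,t^{j+l}e^{i(j-l)\arg z}.$$

Every term has $j+l\ge m$, so $|\Phi(z)|\le4LRt^m$. This gives (4) and the upper bound in (3).

At $z=10L$, the terms with $jl=0$ are negative and have total modulus at least $2|\gamma_m|t^m$. The others have total modulus at most $4|\gamma_m|t^{m+2}$. Hence $|q|\ge10L^2|\gamma_m|10^{-m}$. ∎

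Put $\Phi_v(z)=\Phi(z-10Lv)$. Distinct even sites are at least $\sqrt2$ apart, and an odd site is at least $\sqrt5$ from every even site that is not its neighbor. So Lemma 2 gives $|\Phi_v|\le52L^2\tau$ on every bar, at the sources of the other rings, and on the circles not adjacent to $v$. On an adjacent circle, $|\Phi_v-q|\le L\tau$, since $\Phi$ has Lipschitz constant at most $L$.

LEMMA 3. *Let $a$ solve* (1) *with $\|a\|_\infty\le N$. Give source $j$ of ring $v$ the coefficient $(-1)^ja_v/q$, and give all other points coefficient 0. The resulting vector satisfies $\|Ax-b\|_2\le\epsilon/2$, and its entries sum to zero.*

*Proof.* By the preceding bounds, the entries of $q(Ax-b)$ are at most $56N^4$ in modulus at the sources, and at most $56N^4\tau$ elsewhere. As $K\tau^2=1$, each component contributes at most $(56N^4)^2$ to the squared norm. By (3), $\|Ax-b\|_2\le97N^5\,10^m\le\epsilon/2$. The coefficients of each ring sum to zero. ∎

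We turn to the converse. Fix a vector $x$ with at most $N^2$ nonzeros and a real number $\lambda$ such that

$$\|Ax+\lambda\mathbf 1-b\|_2\le2N\epsilon.\tag{5}$$

Let $a_v$ be the entry of $qx$ at source 0 of ring $v$. Obtain $\nu$ from $qx$ by subtracting $(-1)^ja_v$ at source $j$ of each ring $v$. Thus $\nu$ measures the departure from the intended form, and it vanishes at each source 0. Define

$$f(z)=q\lambda+\sum_w\nu_w|z-w|,\qquad \eta=\tau(1+\|a\|_\infty),\qquad d_e=q\Big(\beta_e-\sum_{v\sim e}a_v\Big).$$

By (3), $|q|$ times the left side of (5) is $\lesssim1$. Write avg for the average over the $K$ points of a bar or circle. The Cauchy–Schwarz inequality and the bounds on $\Phi_v$ give

$$\operatorname{avg}|f|\lesssim\eta\ \text{ on each bar},\qquad \operatorname{avg}|f-d_e|\lesssim\eta\ \text{ on the circle of } e.\tag{6}$$

Individual entries of $\nu$ may be large and cancel, so we use a weak norm. A *test function* for a component $\Gamma$ is a $C^2$ function whose derivatives of order at most 2 are bounded by 1 on the convex hull of $\Gamma$. Let $M$ be the supremum of $|\sum_{w\in\Gamma}\nu_w\psi(w)|$ over all components $\Gamma$ and their test functions $\psi$. The field of $\nu$ on one component, and its derivatives of order at most 3, are then $\lesssim M$ on the convex hull of any other.

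Our goal is to prove $M\lesssim\eta$. For this purpose we may assume $M>\eta$, and we put
$$\delta=\max(\eta/M,\ \tau)<1.$$
On a component $\Gamma$ write $f=g+F$, where $g$ is the field of $\nu$ restricted to $\Gamma$. The *nodes* of $\Gamma$ are the point itself for a source, the two ends for a bar, and the center for a circle. On a bar, a prime on a function denotes differentiation along the bar.

LEMMA 4. *On every bar, $|F''|\lesssim M\delta^{1/4}$. Moreover, each node $w$ has coefficients $\alpha_w,\alpha'_w$, of modulus $\lesssim M$, such that for every component $\Gamma$ and every test function $\psi$,*

$$\Big|\sum_{w\in\Gamma}\nu_w\psi(w)-\sum_{\text{nodes } w\text{ of }\Gamma}\big(\alpha_w\psi(w)+\alpha'_w\psi'(w)\big)\Big|\lesssim M\delta^{1/4}.\tag{7}$$

*The derivative term occurs only at the ends of bars, and $\alpha_w=\nu_w$ at a source.*

*Proof.* Consider a bar. Its length lies between 1 and $N$. Let $h\ge1/K$ be the spacing of its points, and let $p=\lceil\delta^{1/4}K\rceil\le2\delta^{1/4}K$.

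If $3p(N^2+1)>K$, then $1\lesssim\delta^{1/4}$ and the first claim is immediate. Otherwise, given a position $t$ on the bar, take $N^2+1$ adjacent blocks of $3p$ points whose span contains $t$. One block carries no nonzero coefficient, so $g$ is affine on it.

Form the $p$ second differences of $f$ with step $ph$ within this block. Each equals $(ph)^2F''(\xi)$ for some $\xi$ in the span of the block. By (6), their moduli have sum $\lesssim K\eta$. Hence, for some such $\xi$,
$$|F''(\xi)|\lesssim\eta\,(K/p)^3\le M\delta^{1/4}.$$
Since $|t-\xi|\lesssim\delta^{1/4}$ and $|F'''|\lesssim M$, the first claim follows.

For (7) on a bar, write $\psi=H+\chi$, where $H$ is the cubic that matches $\psi$ and $\psi'$ at both ends. The sum $\sum\nu_wH(w)$ has the required form, with coefficients $\lesssim M$. Since $\chi$ and $\chi'$ vanish at the ends, integration by parts gives
$$2\sum\nu_w\chi(w)=\int g\,\chi''=\int(g+F_0)\,\chi''$$
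for every affine function $F_0$. Choose $F_0$ to agree with $F$ at the ends, so that $|F-F_0|\lesssim M\delta^{1/4}$. The function $g+F_0$ is affine between consecutive points, so (6) gives $\int|g+F_0|\lesssim\eta+M\delta^{1/4}$. As $|\chi''|\lesssim1$, (7) follows.

Now consider a circle with center $z_0$. The function $F$ varies by $\lesssim\tau M$ on it. With $\bar g=\operatorname{avg}g$, (6) therefore gives $\operatorname{avg}|g-\bar g|\lesssim M\delta$. Let $\alpha$ be the sum of the coefficients on the circle, so that $|\alpha|\le M$. Split them into the constant part $\alpha/K$ and a remainder $\nu^*$. The remainder sums to zero, and its field at the points of the circle is $g-\bar g$.

The constant part contributes $\alpha\psi(z_0)+O(\tau M)$. For the remainder, let $\chi_j$ be the value of $\psi-\psi(z_0)$ at the $j$th point. By (2) and summation by parts,
$$\sum_j\nu^*_j\chi_j=\sum_j(g_j-\bar g)\,\frac{\chi_{j-1}-2\cos(\pi/K)\chi_j+\chi_{j+1}}{4\tau\sin(\pi/K)}.$$
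Each numerator is $O(\tau/K^2)$. The sum is thus $O(\operatorname{avg}|g-\bar g|)$, which proves (7). ∎

Lemma 4 leaves only $\lesssim1$ coefficients to control. We recover them from the smallness of $F''$ on the bars. Choose coordinates so that a given bar lies on the real axis with its midpoint at 0. For $w=w_1+iw_2$, put $Q_w(t)=(t-w)(t-\bar w)$. Then
$$\partial_t^2|t-w|=w_2^2\,Q_w(t)^{-3/2}.$$
This function of $w$ and its gradient vanish when $w$ is real and $w\ne t$. Applying (7) to it on all the other components, we find that on the bar

$$\Big|\sum_{\text{nonreal nodes }w}P_w(t)\,Q_w(t)^{-5/2}\Big|\lesssim M\delta^{1/4}.\tag{8}$$

Here, if $(e_1,e_2)$ is the unit direction of the derivative at $w$,
$$P_w(t)=(\alpha_ww_2^2+2\alpha'_we_2w_2)\,Q_w(t)+3\alpha'_ww_2^2\big(e_1(t-w_1)-e_2w_2\big).$$
Note that

$$|P_w(w)|=3|\alpha'_w||w_2|^3,\qquad\text{and the coefficient of } t^2 \text{ is }\ \alpha_ww_2^2+2\alpha'_we_2w_2.\tag{9}$$

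The next lemma isolates one term of (8) by continuing the sum around its branch point.

LEMMA 5. *For every $H\ge1$ there are $C,\theta>0$ with the following property. Let $u=\sum_wP_wQ_w^{-5/2}$ be a finite sum over nonreal points $w$, where the $P_w$ are polynomials of degree at most 2. Let $Z$ consist of these points and their conjugates, and put $P_w=0$ for absent terms. Suppose that:*

- *the points of $Z$ in the disc $|t|\le H+2$ are at distance at least 1 from one another and from 0;*
- *$\sum_w|P_w||Q_w|^{-5/2}\le U$ at all points of this disc at distance at least $1/12$ from $Z$;*
- *$|u|\le\kappa U$ on $[-1/2,1/2]$, where $\kappa\le1$.*

*Then, for each $\zeta\in Z$ with $|\zeta|\le H$, the coefficients of $P_\zeta+P_{\bar\zeta}$ are at most $C\kappa^\theta U$ in modulus.*

*Proof.* Go from 0 toward $\zeta$, detouring around the other points of $Z$ on circles of radius $1/3$. On reaching the circle $|t-\zeta|=1/3$, at a point $t_1$, go once around it. This path has length $O(H)$. Continue $u$ analytically along it. On every disc of radius $1/4$ centered on the path, the continuation is analytic and bounded by $U$.

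Apply the two-constants theorem (see Ransford (1995)) to the first disc, slit along $[-1/8,1/8]$. It gives $|u|\le\kappa^{\theta_0}U$ for $|t|\le1/20$, with $\theta_0>0$ absolute. Now advance along the path in steps of length at most $1/20$, using Hadamard's three-circles theorem with radii $1/20$, $1/10$, $1/4$. Each step multiplies the exponent by a fixed positive number. Hence both branches of $u$ at $t_1$, before and after the loop, are at most $\kappa^\theta U$ on $|t-t_1|\le1/20$.

The loop encloses $\zeta$ and no other point of $Z$. It changes the sign of the terms with $w\in\{\zeta,\bar\zeta\}$ and preserves the others. Subtracting the two branches gives $|P_\zeta+P_{\bar\zeta}|\le\kappa^\theta U|Q_\zeta|^{5/2}$ on the last disc. Cauchy's estimates now bound the coefficients. ∎

LEMMA 6. *Let $C_0$ be a sufficiently large absolute constant. If $x$ has $J\le N^2$ nonzeros and satisfies* (5), *then some vector with at most $J/L$ nonzeros violates each equation* (1) *by at most $1/N$.*

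*Proof.* We first show that $M\lesssim\eta$. In each application of Lemma 5 we may take $U=N^CM$, because the number of nodes and their coordinates are $\lesssim1$. Below, $\theta$ denotes a positive absolute constant that may decrease.

Apply Lemma 5 to (8) on spoke $j$ of a ring, with $H=10$. The nodes within distance 12 belong to the same ring. They and their conjugates lie in the set
$$\{(L+p)e^{\pi il/L}-L:\ p,l\in\mathbb Z,\ |p|\le2\},$$
which contains 0 and whose points are at least 1 apart.

The ends of spoke $j+1$ are within distance 10 and have $|w_2|\ge1$. Their conjugates are not nodes, since spokes $j-1$ and $j+1$ have different lengths. By (9), the coefficients of these ends are $\lesssim M\delta^\theta$.

Sources $j$ and $j+1$ are conjugate to each other. So the sum of their coefficients is $\lesssim M\delta^\theta$. Since $\nu$ vanishes at source 0, summing around the ring bounds each coefficient separately. Thus every source and every spoke end has coefficients $\lesssim M\delta^\theta$.

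Next consider (8) on a watcher. We may drop the sources and spoke ends from the sum, replacing the bound by $M\delta^\theta$. Take $\sigma$ as the unit of length, which changes all quantities by factors $N^{O(1)}$. The remaining nodes are the ends of watchers and the centers of circles. They lie in $\mathbb Z^2$, as do their reflections in the line of any watcher. Modulo 1000, their coordinates are
$$(0,0),\quad(2,1),\quad(3,1),\quad(1,2),\quad(1,3).$$

Reflection in a horizontal watcher sends $(0,0),(1,2),(1,3)$ to $(0,2),(1,0),(1,-1)$, none of which is in the list. Lemma 5 with $H=1010$, together with (9), therefore bounds the coefficients at the ends of the vertical watcher of the same ring and at the centers of the adjacent circles. Symmetrically, the vertical watcher bounds the coefficients at the ends of the horizontal one. Every circle is adjacent to some ring.

All node coefficients are now $\lesssim M\delta^\theta$. By (7) and the definition of $M$, we get $M\lesssim M\delta^\theta$. Hence $\delta\ge N^{-C}$ for an absolute constant $C$. For large $C_0$ we have $\tau<N^{-C}$, so $\delta=\eta/M$. This proves $M\lesssim\eta$.

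It remains to read off the equations. On a bar, the average distance from a point $t_j$ to all $K$ points is a quadratic polynomial in $t_j$ with coefficients $\lesssim1$. So $|\operatorname{avg}g|\lesssim M$, and averaging $f$ in (6) gives $|q\lambda|\lesssim\eta$. On a circle, $|\bar g|\le2\tau M$, so (6) gives $|d_e|\lesssim\eta$.

Finally, evaluate (5) at source 0 of ring $v$. By Lemma 2,
$$3|a_v|\lesssim1+\eta\lesssim1+\tau\|a\|_\infty.$$
For large $C_0$ this yields $\|a\|_\infty\lesssim1$. Therefore $M\lesssim\tau$, and by (3),
$$\Big|\beta_e-\sum_{v\sim e}a_v\Big|\lesssim\tau/|q|\le(10/13)^m.$$

Replace $a_v$ by 0 whenever $|a_v|\le M$. For large $C_0$, each equation is then violated by at most $1/N$. If $|a_v|>M$, then $x$ is nonzero at all $L$ sources of ring $v$, so at most $J/L$ entries remain. ∎

With $C_0$ fixed, we have $N\le K\le n\le3N^2K=N^{O(1)}$. Choose $c>0$ so that $n^c\le N$. The last lemma is a crude form of an estimate of Ball (1992).

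LEMMA 7. *There is a constant $C_1$ such that $\|(A+t\mathbf 1\mathbf 1^T)^{-1}\|_2\le n^{C_1}$ whenever $t=0$ or $|t|\ge n^{C_1}$.*

*Proof.* The points are at least $\tau^3\ge n^{-2}$ apart. By a union bound over pairs, their projections are at least $n^{-4}$ apart in at least half of all directions. Let $\sum y_j=0$. For points $s_j$ on a line,
$$\sum_{j,l}y_jy_l|s_j-s_l|=-2\int\Big(\sum_{s_j\le s}y_j\Big)^2ds.$$
This is never positive. It is at most $-n^{-4}\|y\|_\infty^2/2$ when the $s_j$ are at least $n^{-4}$ apart. Distance is a constant multiple of the average projected distance, so $y^TAy\le-\mu\|y\|_2^2$ with $1\ge\mu\ge n^{-O(1)}$.

Hence $A+t\mathbf 1\mathbf 1^T$ has $n-1$ eigenvalues that are at most $-\mu$. For $t\ge0$ its trace is nonnegative, so the last eigenvalue is at least $\mu$. For $t\le-n^{C_1}$, write a general vector as $y+p\mathbf 1$ with $\sum y_j=0$. Since $\|A\|_2\le n^{O(1)}$, the quadratic form at this vector is at most $-\mu\|y\|_2^2/2-np^2$, once $C_1$ is large. ∎

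Now let $A'=A+t\mathbf 1\mathbf 1^T+E$, with $t$ as in Lemma 7 and $\|E\|_2\le n^{-C_2}$ for a large constant $C_2$. The vector of Lemma 3 sums to zero and has norm $n^{O(1)}$, so it satisfies $\|A'x-b\|_2\le\epsilon$. With Lemma 1(a), this gives Theorem 2(a) for $A'$.

Conversely, suppose $\|A'x-b\|_2\le n^c\epsilon$. By Lemma 7, $\|x\|_2\le n^{O(1)}$. So (5) holds with $\lambda=t\sum x_j$. Since $sW\le N^2$, Lemmas 6 and 1(b) give Theorem 2(b) for $A'$. Both conclusions are unchanged if $A'$ is multiplied by a nonzero scalar.

Let $S$ be the power of $n$ used in the rounding phase. For large $S$ the rounded points are distinct. Their distance matrix and their multiquadric matrix both have the form $S(A+E)$, with entries of $E$ at most $3/S$ in modulus. For a kernel $\varphi$ as in Theorem 1, divide the rounded points by $S^2$. The resulting matrix is
$$\frac{\varphi'(0)}{S}\big(A+t\mathbf 1\mathbf 1^T+E\big),\qquad t=\frac{S\varphi(0)}{\varphi'(0)},\qquad\|E\|_2\le\frac{n^{O(1)}}{S}.$$
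In each case a sufficiently large power $S$ meets the requirements on $t$ and $E$. Theorem 2 follows. ∎
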